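\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rdm}{\mathfrak{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tr}{\operatorname{tr}}

\title{Ensembles of kernelized shapelets:\\ Optimal risk bounds for local features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary classification by ensembles of local features, each of which scores an object by the best kernel match among its $Q$ patterns. Time-series shapelets are the leading example. For a sample of size $m$, Suehiro et al.\ (2017) gave a margin bound of order $\sqrt{d^*\ln(mQ)/m}$, where $d^*$ is a dimension depending on the kernel and the sample. Covering arguments remove $d^*$ but cost further logarithms of $m$. In this paper, we prove that the Rademacher complexity of the class is $O(\sqrt{\ln(2Q)/m})$ for every bounded kernel, with no dimension and no logarithm of $m$. We then derive a risk bound that improves to a fast rate as the empirical margin loss decreases. Lower bounds show that the first result is optimal up to an absolute constant, and that the second is too over a wide range of parameters. The main tool is a multiscale quantization of an arbitrary bounded random vector, whose errors, summed over all scales, are sub-Gaussian in every direction.
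\end{abstract}

\section{Introduction}
The label of an object is often decided by a small part of it. A time series, for example, may be recognized by one short characteristic shape, called a \emph{shapelet} (Ye and Keogh, 2009), wherever that shape occurs. To build a feature from a shapelet, one compares it with each of the $Q$ windows of the series and keeps the best score. Template matching in images and multiple-instance learning work in the same way.

Suehiro et al.\ (2017) kernelized these features and learned convex combinations of them by boosting. Suppose that patterns have norm at most $R$ in the feature space and shapelets have norm at most $\Lambda$. Their main theorem bounds the excess of the risk over the empirical loss at margin $\rho$, apart from a confidence term, by
\[
O\left(\frac{R\Lambda\sqrt{d^*\ln(mQ)}}{\rho\sqrt m}\right).
\]
Here $d^*$ is the VC dimension of a class of halfspaces on differences of sample patterns. For $Q=1$, however, the classical bound $O(R\Lambda/(\rho\sqrt m))$ contains neither $d^*$ nor $\ln m$. This raises the question of what the search over $Q$ positions really costs.

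In this paper, we show that it costs a factor $\Theta(\sqrt{\ln(2Q)})$ in the worst case. That is, $d^*\ln(mQ)$ can be replaced by $\ln(2Q)$ for every kernel, and in general by nothing smaller. Our bound is stated through a Gaussian width of the patterns of one instance, so it is smaller still when these patterns resemble one another.

Further, we determine how the bound improves when the empirical margin loss is small, which is the situation boosting aims for. For this purpose we show that any class with worst-case Rademacher complexity $O(1/\sqrt m)$ satisfies a margin bound of the sharp form known for halfspaces.

\subsection{Related work}
The analysis of Suehiro et al.\ (2017), carried over to multiple-instance learning by Suehiro et al.\ (2020), counts the ways in which a shapelet can select one pattern from each example. The count is the source of $d^*$. Two other methods give dimension-free bounds, which we quote for $R=\Lambda=1$. The vector contraction inequality of Maurer (2016) gives Rademacher complexity $O(\sqrt{Q/m})$, which has the right order in $m$ but not in $Q$. The other method covers the linear class on all $mQ$ patterns. In this way Sabato and Tishby (2012) obtain $O(\ln(mQ)\ln m/\sqrt m)$, the bound used by Suehiro and Takimoto (2022). The $\ell_\infty$ covers of Zhang (2002) were applied to multi-class learning by Lei et al.\ (2019) and to structured prediction by Mustafa et al.\ (2021). The argument of the last paper gives $O(\sqrt{\ln(mQ)}\ln m/\sqrt m)$ for our class. To our knowledge, no earlier bound has the right order in both $m$ and $Q$. The covering method uses only that the maximum is Lipschitz in $\ell_\infty$, and Section~\ref{sec:lower} shows that this property alone cannot give our bound.

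Margin bounds with the optimal dependence on the empirical loss were proved by Larsen and Schalburg (2025a,b) for halfspaces and for ensembles over a finite base class. The latter matches a lower bound of Gr{\o}nlund et al.\ (2020). For base classes of finite VC dimension, H{\o}gsgaard and Larsen (2025) gave a nearly optimal bound, and H{\o}gsgaard (2026) proved one that yields the tight rate of AdaBoost. These results do not cover our base class, which is real-valued and infinite-dimensional. The general conversion of Srebro et al.\ (2010) does apply, but loses powers of $\ln m$.

Our proofs borrow several ideas. The quantizer is the entropy-constrained one of Chou et al.\ (1989), and decompositions of a measure into few concentrated pieces were studied by Eldan (2020). Chaining with information in place of covering numbers appears in Asadi et al.\ (2018). That the scales of a Euclidean ball are summable in squares is the content of Talagrand's ellipsoid theorem (Talagrand, 2014). We use convexity as in the proof of the convex Poincar\'e inequality (Boucheron et al., 2013). Our packing argument is in the spirit of Haussler (1995), and chaining for partial concept classes, a closely related problem, was carried out by Zou (2026).

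\section{Preliminaries}
We adopt the setting of Suehiro et al.\ (2017). An instance $x=(x^{(1)},\dots,x^{(Q)})\in\calX\subseteq\calP^Q$ consists of $Q$ patterns from a set $\calP\subseteq\Real^\ell$. A kernel $K$ on $\calP$ has a measurable feature map $\Phi$ into a separable Hilbert space $\mathbb H$. Throughout, $\|\Phi(z)\|\le R$ on $\calP$, and $U$ is a nonempty subset of $\{u\in\mathbb H:\|u\|\le\Lambda\}$. With $[Q]=\{1,\dots,Q\}$, the base classifiers are
\[
h_u(x)=\max_{j\in[Q]}\langle u,\Phi(x^{(j)})\rangle,\qquad H_U=\{h_u: u\in U\},
\]
and $\conv(H_U)$ consists of their finite convex combinations. The sample $S=((x_i,y_i))_{i\in[m]}$ is drawn i.i.d.\ from a distribution $D$ on $\calX\times\{-1,1\}$. The risk and the empirical margin loss of $g$ are
\[
\calE_D(g)=\Pr_{(x,y)\sim D}[\mathrm{sign}(g(x))\ne y],\qquad
\calE_{S,\rho}(g)=\frac1m\,|\{i: y_ig(x_i)<\rho\}|.
\]
The letters $C,c$ denote positive absolute constants that may change from line to line, and $O(\cdot)$ hides only absolute constants. We set $0\ln(e/0)=0$ and write $\preceq$ for the positive semidefinite order.

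\paragraph{Example: Shapelets and multi-class margins}
For a time series, let $x^{(j)}$ be the window of length $\ell$ starting at time $j$. Then $h_{\Phi(s)}(x)=\max_jK(s,x^{(j)})$ is the feature of the shapelet $s$. For linear classification with $Q+1$ classes, associate with a point $z$ of class $a$ the patterns $(e_b-e_a)\otimes z$, $b\ne a$. Then $-h_u$ is the multi-class margin of the weight matrix $u$, so our bounds apply to that problem as well.

\section{Risk bounds of the hypothesis classes}
This section bounds the risk of hypotheses in $\conv(H_U)$. We need two measures of complexity.

\begin{defi}[Rademacher complexity and width]
For a class $H$ and points $S=(x_1,\dots,x_m)$, let
$\Rdm_S(H)=\frac1m\E\sup_{h\in H}\sum_i\sigma_ih(x_i)$, where $\sigma$ is uniform on $\{-1,1\}^m$.
The width of an instance $x$ is $w(x)=\E\max_{j\in[Q]}|\xi_j|$, where $\xi$ is a centered Gaussian vector with covariance $(K(x^{(j)},x^{(j')}))_{j,j'}$. We put $W=\sup_{x\in\calX}w(x)$.
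\end{defi}

Besides symmetrization and contraction (Mohri et al., 2018), we use the next two known results. To avoid questions of measurability, function classes are assumed to have a countable subclass of which every member is a pointwise sequential limit. This holds for $\conv(H_U)$. We write $Pf$ for an expectation and $P_Sf$ for an average over $S$.

\begin{lemm}[Bartlett et al., 2005, Theorem 2.1 with $\alpha=1$]\label{lem:bbm}
Let $\mathcal F$ be a class of $[0,1]$-valued functions of variance at most $r$ under $P$. For $s>0$, with probability at least $1-e^{-s}$ over $S\sim P^m$,
\[
\sup_{f\in\mathcal F}(Pf-P_Sf)\le4\E\Rdm_S(\mathcal F)+\sqrt{2rs/m}+4s/(3m).
\]
\end{lemm}

\begin{lemm}[Talagrand; see Vershynin, 2018, Theorems 8.5.5 and 8.6.1]\label{lem:mm}
Let $T\subset\Real^n$ be finite with $0\in T$. Let $(Y_v)_{v\in T}$ be random variables with $Y_0=0$ and $\E\exp((Y_v-Y_{v'})^2/\|v-v'\|^2)\le2$ for $v\neq v'$. Then, for a standard Gaussian vector $\zeta$,
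\[
\E\max_{v\in T}Y_v^2\le C\Big(\E\max_{v\in T}|\langle\zeta,v\rangle|\Big)^2.
\]
\end{lemm}

It is useful to see where the usual analysis loses. It approximates $u$ by a sequence $u_k$ and pays $\max_j|\langle u-u_k,\Phi(x^{(j)})\rangle|$ at scale $k$. The worst pattern may differ from scale to scale, and about $\ln m$ scales contribute. Since $h_u(x)$ is convex in $u$, we will be able to charge every scale to the single pattern selected by $u$. The sum over scales is then taken before the maximum over patterns.

\subsection{Main theorem}
\begin{theo}\label{thm:main}
Let $\rho>0$, $\delta\in(0,1)$ and $d=\max\{1,\Lambda^2W^2/\rho^2\}$. With probability at least $1-\delta$, every $g\in\conv(H_U)$ satisfies, with $L=\calE_{S,\rho}(g)$,
\begin{equation}\label{eq:main}
\calE_D(g)\le L+O\left(\sqrt{L\,\frac{d\ln(e/L)+\ln(e/\delta)}{m}}+\frac{d\ln(e+m/d)+\ln(e/\delta)}{m}\right).
\end{equation}
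The width obeys the following bounds.
\begin{enumerate}
\item[(i)] For every kernel, $W\le R\sqrt{2\ln(2Q)}$. In particular, \eqref{eq:main} implies
\begin{equation}\label{eq:simple}
\calE_D(g)\le\calE_{S,\rho}(g)+O\left(\frac{R\Lambda\sqrt{\ln(2Q)}}{\rho\sqrt m}+\sqrt{\frac{\ln(e/\delta)}m}\right).
\end{equation}
\item[(ii)] For the linear kernel, also $W\le R\sqrt\ell$.
\item[(iii)] If $\Phi$ is $\lambda$-Lipschitz (as for a Gaussian kernel) and $\calP$ lies in a ball of radius $r$, also $W=O(R\sqrt{\ell\ln(2+\lambda r/R)})$.
\end{enumerate}
\end{theo}

The next subsection states the steps of the proof. Each of them is proved in full in the supplemental material.

\subsection{Proof sketch}
We regard the shapelet that attains the supremum in $\Rdm_S(H_U)$ as a random vector $u=u(\sigma)$, and reveal it gradually. For a partition $\pi$ of a finite probability space, let $\Ent(\pi)=\sum_{A\in\pi}\Pr(A)\ln(1/\Pr(A))$. Points of probability zero are discarded. The first lemma describes one step.

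\begin{lemm}\label{lem:step}
Let $u$ be a random vector in $\Real^n$ on a finite probability space, and let $J$ be a positive definite matrix. There is a partition $\pi$ such that, with $M=\E[u\mid\pi]$,
\begin{enumerate}
\item[(a)] $\Ent(\pi)\le\tr(J\,\mathrm{Cov}(M))$;
\item[(b)] $\E[\,|\langle v,u-M\rangle|^q\mid A]^{2/q}\le Cq\,v^\top J^{-1}v$ for all $A\in\pi$, $v\in\Real^n$ and $q\ge1$.
\end{enumerate}
\end{lemm}

We iterate this step. With $J=4^kI$ at step $k$, a fixed direction could have an error of order $2^{-k}$ at every step. We therefore enlarge $J$ in the directions in which the conditional mean has already moved. A direction is then refined faster once it has become active, and the extra entropy turns out to be affordable.

\begin{lemm}\label{lem:chain}
Let $u$ be a random vector in the unit ball of $\Real^n$ on a finite probability space. There are successively finer partitions $\pi_0,\pi_1,\dots$, with $\pi_0$ trivial, that have the following properties. Write $\E_k=\E[\,\cdot\mid\pi_k]$, $M_k=\E_ku$ and $\Sigma_k=\E_k(u-M_k)(u-M_k)^\top$. Then $M_k=u$ for all large $k$, and
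\begin{enumerate}
\item[(a)] $\sum_{k\ge0}4^{-k}\Ent(\pi_{k+1})\le C$;
\item[(b)] the random quadratic form
$V(v)=\sum_{k\ge0}4^k\big(\langle v,u-M_k\rangle^2+v^\top\Sigma_kv\big)$
satisfies $\E\exp(V(v)/C)\le2$ for every fixed unit vector $v$.
\end{enumerate}
\end{lemm}

Part (a) limits how much the partitions reveal about $\sigma$. Part (b), together with convexity, limits how much of $h_u(x_i)$ remains unknown. The Cauchy--Schwarz inequality over the scales combines the two.

\begin{theo}\label{thm:rad}
For every $S=(x_1,\dots,x_m)\in\calX^m$,
\[
\Rdm_S(\conv(H_U))=\Rdm_S(H_U)\le\frac{C\Lambda}{m}\sqrt{\sum_{i=1}^mw(x_i)^2}=O\left(R\Lambda\sqrt{\frac{\ln(2Q)}m}\right).
\]
\end{theo}

With the standard margin bound, this already gives \eqref{eq:simple}. The passage to \eqref{eq:main} works for any class $\calG$ of real functions on a probability space $(\calZ,P)$ such that, for some $\kappa>0$,
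\begin{equation}\label{eq:kappa}
\Rdm_T(\calG)\le\kappa/\sqrt t\qquad\text{for all }t\ge1\text{ and }T\in\calZ^t.
\end{equation}
The idea is to confine the errors of each $g\in\calG$ to small sets taken from short lists that do not depend on the sample.

\begin{lemm}\label{lem:pack}
Assume \eqref{eq:kappa}. Let $B\subseteq\calZ$ be measurable, $a\in\Real$, $\gamma>0$, $\varepsilon\in(0,1]$ and $t=\lceil64\kappa^2/\gamma^2\rceil$. There is a family $\calA(B,a,\gamma,\varepsilon)$ of at most $2\varepsilon^{-t}$ subsets of $B$, each of probability at least $\varepsilon$, with the following property. If $g\in\calG$ and $P(B\cap\{g\le a\})\ge\varepsilon$, then $P(g<a+\gamma\mid A)\ge1/2$ for some $A$ in the family.
\end{lemm}

\begin{lemm}\label{lem:cover}
Assume \eqref{eq:kappa}, and let $\rho>0$ and $d=\max\{1,\kappa^2/\rho^2\}$. For integers $n\ge0$ and $j\ge1$ there are families of sets $\calC_{n,j}$, with $\ln|\calC_{n,j}|\le Cdj^6(n+1)$, that have the following property. If $g\in\calG$ and $P(g\le\rho/2)\le2^{-n}$, then $\{g\le0\}$ is covered, up to a null set, by disjoint sets $A_j\in\calC_{n,j}$ $(j\ge1)$ with $P(A_j)\le2^{2-n-j}$.
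\end{lemm}

Applying Lemma~\ref{lem:bbm} inside each listed set gives the following.

\begin{theo}\label{thm:margin}
Assume \eqref{eq:kappa}, and let $\rho>0$, $\delta\in(0,1)$ and $d=\max\{1,\kappa^2/\rho^2\}$. With probability at least $1-\delta$ over $S\sim P^m$, for every $g\in\calG$, the probability $P(g\le0)$ is at most the right-hand side of \eqref{eq:main} with $L=P_S(g<\rho)$.
\end{theo}

For ensembles over a binary class of VC dimension $v\ge1$, condition \eqref{eq:kappa} is well known to hold with $\kappa=O(\sqrt v)$. Theorem~\ref{thm:margin} thus also gives the extension to VC classes proposed by Larsen and Schalburg (2025b). We can now assemble the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\calG=\{(x,y)\mapsto yg(x):g\in\conv(H_U)\}$. Fixed labels do not change the Rademacher complexity, so Theorem~\ref{thm:rad} gives \eqref{eq:kappa} with $\kappa=C\max\{\rho,\Lambda W\}$. Since $\calE_D(g)\le\Pr[yg(x)\le0]$, Theorem~\ref{thm:margin} gives \eqref{eq:main}.

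The bound on $W$ in (i) is the maximal inequality for the $2Q$ Gaussian variables $\pm\xi_j$. For \eqref{eq:simple} we may assume $d\le m$ and $\ln(e/\delta)\le m$, as it is trivial otherwise. It then follows from $L\ln(e/L)\le1$ and from $t\ln(e+1/t)=O(\sqrt t)$ on $(0,1]$. In (ii), $w(x)\le R\,\E\|\zeta\|\le R\sqrt\ell$ for a standard Gaussian $\zeta\in\Real^\ell$. In (iii), $\Phi(\calP)\cup\{0\}$ has an $\varepsilon$-cover of size at most $(2+2\lambda r/\varepsilon)^\ell$, and Dudley's entropy integral over $0<\varepsilon\le R$ gives the claim.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section, we show that the bounds cannot be improved as functions of $m$, $Q$ and $\rho$. By scaling we take $R=\Lambda=1$.

\begin{theo}\label{thm:lower}
There are absolute constants $c,\tau_0\in(0,1)$ for which the following statements hold for every $Q\ge1$. In both, the kernel is linear and $\calP=U$ is the unit ball of $\Real^\ell$, with $\ell$ sufficiently large.
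\begin{enumerate}
\item[(i)] For every $m\ge\ln(2Q)$, some $S\in(\calP^Q)^m$ has $\Rdm_S(H_U)\ge c\sqrt{\ln(2Q)/m}$.
\item[(ii)] Let $0<\rho\le1/16$, $d=\ln(2Q)/\rho^2$ and $\tau\ge0$, and suppose that $\tau_0^{\sqrt Q}\le\max\{\tau,d/m\}\le\tau_0$. There is a distribution $D$ such that, with probability at least $1/3$, some $g\in\conv(H_U)$ satisfies $\calE_{S,\rho}(g)\le\tau$ and
\[
\calE_D(g)\ge\tau+c\left(\sqrt{\frac{\tau d\ln(e/\tau)}m}+\frac{d\ln(m/d)}m\right).
\]
\end{enumerate}
\end{theo}

The proof, given in the supplemental material, follows the strategy of Gr{\o}nlund et al.\ (2020): the hypothesis errs exactly on points that the sample underrepresents. Taking $\tau=\tau_0$ shows that the complexity term of \eqref{eq:simple} is optimal for all $Q$, all $\rho\le1/16$ and all $m\ge d/\tau_0$. Smaller $\tau$ shows that both complexity terms of \eqref{eq:main} are optimal in the stated range.

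\paragraph{Remark.}
Theorem~\ref{thm:rad} is false if the maximum is replaced by an arbitrary function that is $1$-Lipschitz in $\ell_\infty$. Let $m=16^Q$, take orthonormal vectors $e_{j,a}$ for $j\in[Q]$ and $0\le a<16^j$, and put $x_i^{(j)}=e_{j,\,i\bmod16^j}$. Consider the unit vectors $u$ with coordinates $u_{j,a}=\pm4^{-j}/\sqrt Q$. On the set $\prod_j\{\pm4^{-j}/\sqrt Q\}$, the function $z\mapsto\frac34\sum_jz_j$ is $1$-Lipschitz in $\ell_\infty$, so it has a $1$-Lipschitz extension to $\Real^Q$. With this function in place of the maximum, Khintchine's inequality shows that the Rademacher complexity is at least
\[
\frac3{4m}\sum_{j=1}^Q16^j\,\frac{4^{-j}}{\sqrt Q}\sqrt{\frac{m}{2\cdot16^j}}=\frac34\sqrt{\frac Q{2m}}.
\]

\section{Conclusion}
We have shown that taking the best of $Q$ local matches multiplies the worst-case Rademacher complexity of a kernel class by $\Theta(\sqrt{\ln(2Q)})$, and we have derived the corresponding margin bound with fast rates. The bound is uniform over $\conv(H_U)$, so it applies to the boosting formulation of Suehiro et al.\ (2017) as it stands. We have not determined whether \eqref{eq:main} is optimal when both the margin loss and $d/m$ are below $\tau_0^{\sqrt Q}$.

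\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item A.~Asadi, E.~Abbe and S.~Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}, 2018.
\item P.~Bartlett, O.~Bousquet and S.~Mendelson. Local Rademacher complexities. \emph{Ann.\ Statist.}, 33, 2005.
\item S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\item P.~Chou, T.~Lookabaugh and R.~Gray. Entropy-constrained vector quantization. \emph{IEEE Trans.\ Acoust.\ Speech Signal Process.}, 37, 1989.
\item R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab.\ Theory Related Fields}, 176, 2020.
\item A.~Gr{\o}nlund, L.~Kamma and K.~G.~Larsen. Margins are insufficient for explaining gradient boosting. \emph{NeurIPS}, 2020.
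\item D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J.\ Combin.\ Theory A}, 69, 1995.
\item M.~M.~H{\o}gsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.
\item M.~M.~H{\o}gsgaard and K.~G.~Larsen. Improved margin generalization bounds for voting classifiers. \emph{COLT}, 2025.
\item K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann.\ Statist.}, 11, 1983.
\item P.~Klein and N.~Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM J.\ Comput.}, 44, 2015.
\item K.~G.~Larsen and N.~Schalburg. Tight generalization bounds for large-margin halfspaces. 2025a.
\item K.~G.~Larsen and N.~Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025b.
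\item Y.~Lei, \"U.~Dogan, D.-X.~Zhou and M.~Kloft. Data-dependent generalization bounds for multi-class classification. \emph{IEEE Trans.\ Inform.\ Theory}, 65, 2019.
\item A.~Maurer. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.
\item M.~Mohri, A.~Rostamizadeh and A.~Talwalkar. \emph{Foundations of Machine Learning}, 2nd ed. MIT Press, 2018.
\item W.~Mustafa, Y.~Lei, A.~Ledent and M.~Kloft. Fine-grained generalization analysis of structured output prediction. \emph{IJCAI}, 2021.
\item S.~Sabato and N.~Tishby. Multi-instance learning with any hypothesis class. \emph{JMLR}, 13, 2012.
\item N.~Srebro, K.~Sridharan and A.~Tewari. Smoothness, low noise and fast rates. \emph{NIPS}, 2010.
\item D.~Suehiro, K.~Hatano, E.~Takimoto, S.~Yamamoto, K.~Bannai and A.~Takeda. Boosting the kernelized shapelets: Theory and algorithms for local features. arXiv:1709.01300, 2017.
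\item D.~Suehiro, K.~Hatano, E.~Takimoto, S.~Yamamoto, K.~Bannai and A.~Takeda. Theory and algorithms for shapelet-based multiple-instance learning. \emph{Neural Comput.}, 32, 2020.
\item D.~Suehiro and E.~Takimoto. Simplified and unified analysis of various learning problems by reduction to multiple-instance learning. \emph{UAI}, 2022.
\item M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\item R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\item L.~Ye and E.~Keogh. Time series shapelets: a new primitive for data mining. \emph{KDD}, 2009.
\item T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{JMLR}, 2, 2002.
\item L.-Y.~Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
\end{list}}

\section{Supplemental material}

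\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Write $\|z\|_J^2=z^\top Jz$ and $M_A=\E[u\mid A]$. Among the finitely many partitions, choose $\pi$ to maximize
\[
\sum_{A\in\pi}\Pr(A)\|M_A-\E u\|_J^2-\Ent(\pi).
\]
The sum equals $\tr(J\,\mathrm{Cov}(M))$, and the trivial partition has value $0$. This gives (a).

Split a cell $A$ into $B$ and $A\setminus B$, where $p=\Pr(B\mid A)\in(0,1)$. The entropy increases by $\Pr(A)$ times the binary entropy of $p$, hence by at most $\Pr(A)\,p\ln(e/p)$. By the decomposition of variance, the sum increases by at least $\Pr(A)\,p\|M_B-M_A\|_J^2$. Maximality therefore gives
\[
\|M_B-M_A\|_J^2\le\ln(e/p).
\]
Let $v^\top J^{-1}v=1$ and $t>0$, and take $B=A\cap\{\langle v,u-M_A\rangle\ge t\}$, which is a proper subset of $A$. If $B$ is nonempty, then $t\le\langle v,M_B-M_A\rangle\le\|M_B-M_A\|_J$. Hence $\Pr(B\mid A)\le e^{1-t^2}$. The same holds for $-v$, and integrating these tails gives (b).
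\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}
\begin{proof}
\emph{Step 1: Construction.} We use the notation
\[
\Gamma_k=\E_k(M_{k+1}-M_k)(M_{k+1}-M_k)^\top,\qquad G_k=\sum_{0\le l<k}\Gamma_l,\qquad J_k=4^k(I+4^kG_k),
\]
with $G_{-1}=G_0=0$. Once $\pi_0,\dots,\pi_k$ are defined, $J_k$ is defined and is constant on each cell of $\pi_k$. We obtain $\pi_{k+1}$ by applying Lemma~\ref{lem:step} in each cell, with the conditional distribution and the matrix $J_k$. Then, for $k\ge0$, $q\ge1$ and all $v$,
\begin{align}
\Ent(\pi_{k+1})-\Ent(\pi_k)&\le\E\tr(J_k\Gamma_k),\label{eq:ent}\\
(\E_k|\langle v,u-M_k\rangle|^q)^{2/q}&\le Cq\,v^\top J_{k-1}^{-1}v.\label{eq:mom}
\end{align}
For $k=0$, inequality \eqref{eq:mom} holds because $\|u-M_0\|\le2$ and $J_{-1}=I/4$. Taking $q=2$ gives
\begin{equation}\label{eq:cov}
\Gamma_k\preceq\Sigma_k\preceq C4^{-k}I.
\end{equation}
The space has finitely many subsets, so the positive values that $\tr\Sigma_k$ can take are bounded away from zero. Thus $\Sigma_k=0$ and $M_k=u$ for large $k$.

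Let $G=\sum_{k\ge0}\Gamma_k$. Martingale increments are orthogonal, so $\E\tr G=\E\|u-M_0\|^2\le1$. By \eqref{eq:cov}, $G-G_{k-1}\preceq C4^{-k}I$. Hence $I+4^kG\preceq C(I+4^{k-1}G_{k-1})$. Inversion reverses the order, so at every point of the space
\begin{equation}\label{eq:JG}
4^kJ_{k-1}^{-1}\preceq C(I+4^kG)^{-1}.
\end{equation}

\emph{Step 2: A pointwise bound on the sum over scales.} Define
\[
Z_k(v)=2^k\langle v,M_{k+1}-M_k\rangle,\qquad |v|_{k,q}=(\E_k|Z_k(v)|^q)^{1/q}.
\]
Fix a point of the probability space. Then $G$ is a fixed matrix and each $|\cdot|_{k,q}$ is a fixed seminorm on $\Real^n$. For all $v$ simultaneously,
\begin{equation}\label{eq:two}
|v|_{k,2}^2=4^kv^\top\Gamma_kv\le4^kv^\top Gv,\qquad
|v|_{k,q}^2\le Cq\,v^\top(I+4^kG)^{-1}v\le Cq\|v\|^2.
\end{equation}
The second bound follows from \eqref{eq:mom}, \eqref{eq:JG} and Jensen's inequality, since $M_{k+1}-M_k=\E_{k+1}(u-M_k)$.

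For $s\in\mathbb Z$, let $v_s$ be the projection of $v$ on the eigenspaces of $G$ with eigenvalues in $(4^{-s-1},4^{-s}]$. The component of $v$ in the kernel of $G$ has $|\cdot|_{k,2}=0$, and so also $|\cdot|_{k,4}=0$. If $k\ge s$, the second bound in \eqref{eq:two} gives $|v_s|_{k,4}\le C2^{s-k}\|v_s\|$. If $k<s$, H\"older's inequality and both bounds give
\[
|v_s|_{k,4}\le|v_s|_{k,2}^{1/3}\,|v_s|_{k,8}^{2/3}\le C2^{(k-s)/3}\|v_s\|.
\]
Therefore $|v|_{k,4}\le C\sum_s2^{-|k-s|/3}\|v_s\|$. Since $\sum_s\|v_s\|^2\le\|v\|^2$, Young's convolution inequality yields, at every point and for every $v$,
\begin{equation}\label{eq:key}
\sum_{k\ge0}|v|_{k,4}^2\le C\|v\|^2,\qquad\text{and in particular}\qquad\sum_{k\ge0}4^k\Gamma_k\preceq CI.
\end{equation}

\emph{Step 3: Part (a).} We use \eqref{eq:ent}, then $G_k\preceq G$, then \eqref{eq:key}:
\begin{align*}
\sum_{k\ge0}4^{-k}\Ent(\pi_{k+1})&=\frac43\sum_{k\ge0}4^{-k}\big(\Ent(\pi_{k+1})-\Ent(\pi_k)\big)\\
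&\le\frac43\E\Big[\tr G+\tr\Big(G\sum_{k\ge0}4^k\Gamma_k\Big)\Big]\le C\,\E\tr G\le C.
\end{align*}

\emph{Step 4: Part (b).} Fix a unit vector $v$ and write $Z_k=Z_k(v)$. By \eqref{eq:two}, $|v|_{k,q}\le C\sqrt q$ for all $q\ge1$, so $\E_ke^{2cZ_k^2}\le4$ for an absolute $c>0$. From $e^t\le1+te^t$ and the Cauchy--Schwarz inequality,
\[
\E_ke^{cZ_k^2}\le1+2c|v|_{k,4}^2\le\exp(2c|v|_{k,4}^2).
\]
Thus $\exp\big(c\sum_{k<r}(Z_k^2-2|v|_{k,4}^2)\big)$, $r\ge0$, is a supermartingale, and \eqref{eq:key} gives $\E\exp(c\sum_kZ_k^2)\le C$. We have $2^k\langle v,u-M_k\rangle=\sum_{l\ge k}2^{k-l}Z_l$. By Young's inequality,
\[
V_1:=\sum_k4^k\langle v,u-M_k\rangle^2\le4\sum_kZ_k^2,\qquad\text{so}\qquad\E e^{cV_1/4}\le C.
\]

Next let $a_k=4^kv^\top\Sigma_kv$, which is nonnegative and $\pi_k$-measurable, and let $V_2=\sum_ka_k$. Since $\Sigma_k=\E_k\sum_{l\ge k}\Gamma_l$, the bound \eqref{eq:key} gives an absolute constant $C_1$ such that, for every $r$,
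\[
\E_r\sum_{k\ge r}a_k\le\frac43\E_r\sum_{l\ge r}4^lv^\top\Gamma_lv\le C_1.
\]
For an integer $q\ge1$ we have $V_2^q\le q!\sum_{k_1\le\dots\le k_q}a_{k_1}\cdots a_{k_q}$. Condition on $\pi_{k_{q-1}}$ to sum out $k_q$, and repeat. This gives $\E V_2^q\le q!\,C_1^q$, and hence $\E e^{V_2/(2C_1)}\le2$.

As $V(v)=V_1+V_2$, the Cauchy--Schwarz inequality gives $\E e^{c'V(v)}\le C$ for an absolute $c'>0$. By Jensen's inequality, decreasing $c'$ brings the bound down to $2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rad}}
\begin{proof}
A linear functional has the same supremum on a set and on its convex hull, which gives the first equality. We may assume that $\Lambda=1$ and that $U$ is the whole unit ball. Only the projection of $u$ on the span of the vectors $v_{ij}=\Phi(x_i^{(j)})$ matters, so we may also assume $\mathbb H=\Real^n$.

For each $\sigma\in\{-1,1\}^m$, let $u=u(\sigma)$ maximize $\sum_i\sigma_ih_u(x_i)$. Put $F=(h_u(x_i))_{i\in[m]}$, so that $m\Rdm_S(H_U)=\E\langle\sigma,F\rangle$. Apply Lemma~\ref{lem:chain} to $u$ on the space $\{-1,1\}^m$.

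For a nonempty event $A$ and $a=\E[\sigma\mid A]$, Jensen's inequality gives
$\Pr(A)e^{\|a\|^2}\le\E e^{\langle a,\sigma\rangle}\le e^{\|a\|^2/2}$.
Thus $\|a\|^2\le2\ln(1/\Pr(A))$, and averaging over cells gives $\E\|\E_k\sigma\|^2\le2\Ent(\pi_k)$. Now $\E\langle\sigma,\E_0F\rangle=0$, and $\E_kF=F$ for large $k$. Hence
\begin{align}
\E\langle\sigma,F\rangle&=\sum_{k\ge0}\E\langle\sigma,\E_{k+1}F-\E_kF\rangle=\sum_{k\ge0}\E\langle\E_{k+1}\sigma,F-\E_kF\rangle\notag\\
&\le\Big(2\sum_{k\ge0}4^{-k}\Ent(\pi_{k+1})\Big)^{1/2}\Big(\sum_{i=1}^m\sum_{k\ge0}4^k\,\E(F_i-\E_kF_i)^2\Big)^{1/2}.\label{eq:cs}
\end{align}
The first factor is at most $C$ by Lemma~\ref{lem:chain}(a).

For the second factor, fix $i$. Let $v^*$ be the first of the vectors $v_{ij}$, $j\in[Q]$, that maximizes $\langle u,v_{ij}\rangle$. It depends on $u$ but not on $k$, and
\[
h_u(x_i)-h_{u'}(x_i)\le\langle v^*,u-u'\rangle\qquad\text{for every }u'.
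\]
Given $\pi_k$, let $u'$ be a conditionally independent copy of $u$. By symmetry, and then by integrating over $u'$,
\[
\E(F_i-\E_kF_i)^2=\E\big(h_u(x_i)-h_{u'}(x_i)\big)_+^2\le\E\langle v^*,u-u'\rangle^2
=\E\big[\langle v^*,u-M_k\rangle^2+{v^*}^{\top}\Sigma_kv^*\big].
\]
Summing over $k$, we obtain
\[
\sum_{k\ge0}4^k\,\E(F_i-\E_kF_i)^2\le\E V(v^*)\le\E\max_{j\in[Q]}V(v_{ij}).
\]
The function $\sqrt V$ is a seminorm, so $(\sqrt{V(v)}-\sqrt{V(v')})^2\le V(v-v')$. By Lemma~\ref{lem:chain}(b), Lemma~\ref{lem:mm} applies to $Y_v=\sqrt{V(v)/C}$ on $\{0,v_{i1},\dots,v_{iQ}\}$. It gives $\E\max_jV(v_{ij})\le Cw(x_i)^2$. Substituting in \eqref{eq:cs} and using $w(x_i)\le R\sqrt{2\ln(2Q)}$ finishes the proof.
\end{proof}

Lemma~\ref{lem:mm} is needed only for the statement in terms of widths. The bound in terms of $Q$ follows directly from
$\E\max_jV(v_{ij})\le CR^2\ln\sum_j\E e^{V(v_{ij})/(CR^2)}\le CR^2\ln(2Q)$.

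\subsection{Proof of Lemma~\ref{lem:pack}}
Let $\phi_{a,\gamma}$ be the ramp function that equals $1$ on $(-\infty,a]$, equals $0$ on $[a+\gamma,\infty)$, and is linear in between.

\begin{proof}
Choose $g_1,g_2,\dots\in\calG$ for as long as possible, subject to two conditions. The set $A_r=B\cap\{g_r\le a\}$ must have probability at least $\varepsilon$, and $P(g_r<a+\gamma\mid A_i)<1/2$ must hold for all $i<r$. If the process stops, the sets $A_r$ form a family with the required property. It remains to bound the number of steps.

Put $\phi=\phi_{a,\gamma}$. For $T\in A_i^t$ let
\[
Y_i(T)=\sup_{g\in\calG}\big(P_T\phi(g)-\E[\phi(g)\mid A_i]\big).
\]
Taking $g=g_i$ shows that $Y_i\ge0$. If $T\sim P(\cdot\mid A_i)^t$, then symmetrization, contraction and \eqref{eq:kappa} give $\E Y_i\le2\kappa/(\gamma\sqrt t)\le1/4$. By Markov's inequality, the set $\mathcal T_i=\{T\in A_i^t:Y_i(T)\le1/2\}$ has $P^t(\mathcal T_i)\ge\varepsilon^t/2$.

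These sets are disjoint. Indeed, suppose $T\in\mathcal T_i\cap\mathcal T_r$ with $i<r$. Since $T\in A_r^t$, we have $P_T\phi(g_r)=1$. Since $T\in\mathcal T_i$, it follows that $P(g_r<a+\gamma\mid A_i)\ge\E[\phi(g_r)\mid A_i]\ge1/2$, contrary to the choice of $g_r$. So there are at most $2\varepsilon^{-t}$ steps.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}
\begin{proof}
Fix one family $\calA(B,a,\gamma,\varepsilon)$ for each value of its arguments. Fix $n$, and put
\[
\varepsilon_j=2^{-n-j},\qquad a_j=\frac{\rho}{2(j+1)}\quad(j\ge0),\qquad\gamma_j=a_{j-1}-a_j=\frac\rho{2j(j+1)}\quad(j\ge1).
\]
Given $g$ with $P(g\le a_0)\le\varepsilon_0$, start with $B=\calZ$ and run stages $j=1,2,\dots$. In stage $j$, as long as $P(B\cap\{g\le a_j\})>\varepsilon_j$, choose $A\in\calA(B,a_j,\gamma_j,\varepsilon_j)$ with $P(g<a_{j-1}\mid A)\ge1/2$, and remove $A$ from $B$. Let $A_j$ be the union of the sets removed in stage $j$, possibly empty.

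At the start of stage $j$, the quantity $P(B\cap\{g\le a_{j-1}\})$ is at most $\varepsilon_{j-1}=2\varepsilon_j$. Each removal lowers it by at least $P(A)/2\ge\varepsilon_j/2$. Since it dominates $P(B\cap\{g\le a_j\})$, the stage ends after at most two removals, and $P(A_j)\le4\varepsilon_j$. The sets $A_j$ are disjoint, and the part of $\{g\le0\}$ left after stage $j$ has probability at most $\varepsilon_j\to0$.

Let $\calC_{n,j}$ consist of the empty set and all sets $A_j$ that arise in this way. Each removed set is chosen from a family determined by the stage and the earlier choices. In stage $i$, that family has at most $2\varepsilon_i^{-t_i}$ members, where $t_i=\lceil64\kappa^2/\gamma_i^2\rceil\le Cdi^4$. Therefore
\[
\ln|\calC_{n,j}|\le2\sum_{i\le j}\ln(1+2\varepsilon_i^{-t_i})\le Cdj^6(n+1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:margin}}
\begin{proof}
Fix a set $A$ and a ramp $\phi=\phi_{a,\gamma}$. If $N_A$ sample points fall in $A$, contraction and \eqref{eq:kappa} bound the Rademacher complexity of $\{1_A\phi(g):g\in\calG\}$ by $\kappa\sqrt{N_A}/(\gamma m)$. The mean of this bound is at most $(\kappa/\gamma)\sqrt{P(A)/m}$, and the functions have variance at most $P(A)$. So, with probability at least $1-e^{-s}$,
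\begin{equation}\label{eq:local}
(P-P_S)(1_A\phi(g))\le(4\kappa/\gamma+3\sqrt s)\sqrt{P(A)/m}\qquad\text{for all }g\in\calG.
\end{equation}
For $s\le mP(A)$ this follows from Lemma~\ref{lem:bbm}. For larger $s$ it holds because the left side is at most $P(A)$.

We apply \eqref{eq:local} to two collections of sets:
\begin{itemize}
\item every $A\in\calC_{n,j}$ $(n\ge0,\ j\ge1)$, with $\phi=\phi_{0,\rho}$ and $s=\ln|\calC_{n,j}|+n+j+\ln(2/\delta)$;
\item every $A\in\calA_n:=\calA(\calZ,\rho/2,\rho/4,2^{-n})$ $(n\ge1)$, with $\phi=\phi_{3\rho/4,\,\rho/4}$ and $s=\ln|\calA_n|+n+\ln(2/\delta)$.
\end{itemize}
In each collection the failure probabilities sum to less than $\delta/2$. Assume that no failure occurs, and define
\[
\psi(p)=\frac{d\ln(e/p)+\ln(e/\delta)}m,\qquad\eta=\frac{d\ln(e+m/d)+\ln(e/\delta)}m.
\]
As in Larsen and Schalburg (2025b), we first bound the deviation through a true margin loss, and then compare that loss with $L$. Fix $g$ and let $p=P(g\le\rho/2)$. The theorem is trivial if $p=0$ or $\eta>1$. Otherwise choose $n\ge0$ with $2^{-n-1}<p\le2^{-n}$.

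Take the sets $A_j$ of Lemma~\ref{lem:cover}. They are disjoint, so $\sum_jP_S(1_{A_j}\phi_{0,\rho}(g))\le L$. Hence
\begin{equation}\label{eq:dev}
P(g\le0)\le\sum_{j\ge1}P(1_{A_j}\phi_{0,\rho}(g))\le L+C\sum_{j\ge1}\sqrt{2^{-j}p\,j^6\psi(p)}\le L+C\sqrt{p\psi(p)}.
\end{equation}

Next, Lemma~\ref{lem:pack} gives $A\in\calA_{n+1}$ with $P(A)\ge p/2$ and $P(g<3\rho/4\mid A)\ge1/2$. Since $\ln|\calA_{n+1}|\le Cd(n+1)$, inequality \eqref{eq:local} gives
\[
L\ge P_S(1_A\phi_{3\rho/4,\,\rho/4}(g))\ge\tfrac12P(A)-C\sqrt{P(A)\psi(p)}\ge\tfrac14P(A)-C^2\psi(p).
\]
Thus $p\le8L+C\psi(p)$.

Since $\eta\ge d/m$, we have $\psi(\eta)\le2\eta$. The function $\psi$ is decreasing, so either $p\le\eta$ or $p\le8L+C\eta$. In both cases $p\le Cq$, where $q=\max\{L,\eta\}\le1$. If $p\le q$, then $p\psi(p)\le q\psi(q)$, because $t\psi(t)$ increases on $(0,1]$. If $p>q$, then $p\psi(p)\le Cq\psi(q)$. Consequently $p\psi(p)\le C(L\psi(L)+\eta^2)$, and \eqref{eq:dev} gives the theorem.
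\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{Step 1: A set system.} Let $N\ge2$ be an integer with $\ln N\le108\sqrt Q$. For a large absolute constant $Q_0$, let $k=1$ if $Q<Q_0$, and $k=\lfloor\frac14\log_2Q\rfloor$ otherwise. Thus $k=\Theta(\ln(2Q))$. Call $E\subseteq[k]\times[N]$ a \emph{selection} if it has at most one element in each of the $k$ rows. We construct subsets $T_z$ of a finite set $\mathcal I$, for $z\in[k]\times[N]$, with $|T_z|\le Q$. For each selection $E$ we also construct a distribution $\nu_E$ on $\mathcal I$ such that
\begin{equation}\label{eq:sel}
\nu_E(T_z)=1\quad(z\in E),\qquad\nu_E(T_z)\le3/4\quad(z\notin E).
\end{equation}

If $Q<Q_0$, take $\mathcal I=[1]\times[N]$ and $T_z=\{z\}$. Let $\nu_{\{z\}}$ be the point mass at $z$, and let $\nu_\emptyset$ be uniform.

If $Q\ge Q_0$, take $\mathcal I=[Q]$ and let the $T_z$ be independent uniformly random subsets. Put $T_E=\bigcap_{z\in E}T_z$, with $T_\emptyset=\mathcal I$. For $z\notin E$, the quantity $\frac34|T_E|-|T_E\cap T_z|$ is a sum of $Q$ independent terms $X$, each satisfying
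\[
\E e^{-X}=1-2^{-|E|}\big(1-\tfrac12(e^{-3/4}+e^{1/4})\big)\le1-2^{-k}/10.
\]
So it is nonpositive with probability at most $\exp(-Q^{3/4}/10)$. There are at most $N^{3k}\le\exp(324k\sqrt Q)$ pairs $(E,z)$. For $Q_0$ large, some outcome therefore makes all these quantities positive. Then each $T_E$ is nonempty, and the uniform distribution on it satisfies \eqref{eq:sel}.

\emph{Step 2: Instances and ensembles.} Let $b\ge1$ be an integer. Take orthonormal vectors $e_0$ and $e_{r,s}$ for $r\in[b]$, $s\in\mathcal I$. The instance $x_{r,z}$ has the patterns $(e_0+e_{r,s})/\sqrt2$, $s\in T_z$, padded to length $Q$ with copies of $e_0/\sqrt2$. A further instance $x_0$ consists of padding only. For $s_1,\dots,s_b\in\mathcal I$, the vector
\[
u=\frac1{\sqrt{2b}}\Big(\sum_{r=1}^be_{r,s_r}-\frac78e_0\Big)
\]
has norm at most $1$, and
\[
h_u(x_{r,z})=\frac{1[s_r\in T_z]-7/8}{2\sqrt b},\qquad h_u(x_0)=-\frac{7}{16\sqrt b}.
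\]
Group the instances $x_{r,z}$ into $bk$ \emph{blocks} of size $N$, according to $r$ and the row of $z$. Choosing at most one instance in each block amounts to choosing selections $E_1,\dots,E_b$. Average $h_u$ over independent $s_r\sim\nu_{E_r}$. By \eqref{eq:sel}, this gives $g\in\conv(H_U)$ with
\begin{equation}\label{eq:g}
g=\frac1{16\sqrt b}\ \text{ on the chosen instances},\qquad g\le-\frac1{16\sqrt b}\ \text{ on all others}.
\end{equation}

\emph{Step 3: Part (i).} Take $N=2$ and $b=\lfloor m/k\rfloor\ge1$. Let $S$ contain one instance of each block and $m-bk$ copies of $x_0$. All the functions $g$ above agree at $x_0$. Choosing the instances with $\sigma_i=1$ therefore gives
$m\Rdm_S(H_U)\ge bk/(16\sqrt b)\ge\sqrt{km/2}/16$.

\emph{Step 4: Part (ii).} Let $\tau_0=e^{-108}$, $\alpha=d/m$, $\beta=\max\{\tau,\alpha\}$ and $N=\lceil\beta^{-1/2}\rceil$. The hypothesis gives $\ln N\le108\sqrt Q$. Take $b=\lfloor(16\rho)^{-2}\rfloor$ and $n_0=\lceil bk/4\rceil$. Then $1/(16\sqrt b)\ge\rho$, and $n_0\ge c_0d$ for an absolute $c_0>0$. For a constant $c\in(0,1)$ fixed below, put
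\[
\Delta=c\big(\sqrt{\tau\alpha\ln(e/\tau)}+\alpha\ln(1/\alpha)\big),\qquad\varepsilon=\tau+\Delta.
\]
Then $c\beta\le\varepsilon\le3\beta\ln(e/\beta)\le\sqrt\beta/8$, so $4N\varepsilon\le1$. Give each $x_{r,z}$ probability $q=\varepsilon/n_0$. These masses total at most $4N\varepsilon$, and we give the rest to $x_0$. All labels are $-1$.

Let $\mu=mq$ and $\theta=\Delta/\varepsilon\in(0,1]$. Call an instance $x_{r,z}$ \emph{light} if it occurs at most $(1-\theta)\mu$ times in $S$. The reverse Chernoff bound of Klein and Young (2015) states that
\[
\Pr[\mathrm{Bin}(m,q)\le(1-\theta')\mu]\ge e^{-9\theta'^2\mu}\qquad\text{if }q,\theta'\in(0,1/2]\text{ and }\theta'^2\mu\ge3.
\]
If $\theta<1/2$ and $\mu>12$, we apply it with $\theta'=\max\{\theta,\sqrt{3/\mu}\}$. Otherwise we use $\Pr[\mathrm{Bin}(m,q)=0]\ge e^{-2\mu}$. In all cases an instance is light with probability at least $e^{-27-9\theta^2\mu}$.

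The function $t\ln(e/t)$ increases on $[0,1]$. We have $\tau\le\varepsilon$ and $c\alpha\ln(1/\alpha)\le\min\{\varepsilon,\sqrt\alpha\}$. So $\varepsilon\ln(e/\varepsilon)$ is at least both $\tau\ln(e/\tau)$ and $\frac c2\alpha\ln^2(1/\alpha)$. It follows that $\Delta^2\le6c\,\alpha\varepsilon\ln(e/\varepsilon)$, and
\[
\theta^2\mu=\frac{m\Delta^2}{\varepsilon n_0}\le\frac{6c}{c_0}\ln\frac e{c\beta}\le\frac1{36}\ln\frac1\beta
\]
for a sufficiently small absolute $c$. Since also $27\le\frac14\ln(1/\beta)$, each instance is light with probability at least $\sqrt\beta\ge1/N$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the probability that all counts in a block exceed a threshold is at most the product of the individual probabilities. A block thus has no light instance with probability at most $(1-1/N)^N<1/2$. The fraction of blocks with a light instance has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. On that event, choose one light instance from each of $n_0$ blocks and take $g$ from \eqref{eq:g}. Then
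\[
\calE_D(g)=n_0q=\tau+\Delta,\qquad\calE_{S,\rho}(g)\le n_0(1-\theta)q=\tau.\qedhere
\]
\end{proof}

\end{document}
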